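# Sharp stability and sample complexity of piecewise-polynomial birth-death models

Claude

*Autonomous unpublished manuscript*

## Abstract

Legried and Terhorst (2022b) proved that piecewise-polynomial birth and death rates are determined by the pulled speciation rate when the sampling fraction is known. Their theorem does not say how far apart two models can be when their pulled rates are merely close.

We prove the optimal quantitative form of that theorem. For bounded rates of degree $d$, put $\kappa=3d+1$ if $d$ is even and $\kappa=3d$ if $d$ is odd. If two models with $K$ pieces are at $L^1$ distance $\Delta$, then their pulled rates differ in supremum norm by at least a constant times $(\Delta/K)^\kappa$, and this is attained up to constants. We deduce that the minimax error from $n$ timetrees, with $K$ equal pieces, has exact order $\min\{1,(K^{2\kappa+1}/n)^{1/(2\kappa)}\}$. For cubic splines on a fixed grid it is $n^{-1/18}$. With unknown breakpoints we find the minimax error up to a logarithmic factor. We also determine exactly which piecewise-polynomial models become indistinguishable after conditioning on the number of tips, and show that for growing clades a single large tree gives the same exponents.

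## 1 Introduction

The linear birth-death (BD) process (Kendall, 1948; Nee et al., 1994) is the standard model for inferring past speciation and extinction from a phylogeny of living species. Louca and Pennell (2020) showed that the law of such a tree depends on the two rate functions only through one function, the pulled speciation rate. Infinitely many smooth histories therefore explain any data set equally well.

One remedy is to collect other data. Identifiability can be restored by fossils (Truman et al., 2025) or by information on hidden birth events (Dieselhorst and Stadler, 2026). Another remedy is to restrict the rates (see Morlon et al., 2022). Legried and Terhorst (2022a) treated piecewise-constant rates, and Theorem 1 of Legried and Terhorst (2022b) covers all piecewise polynomials. To our knowledge, this is the strongest identifiability theorem for time-varying rates that uses extant timetrees alone.

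That theorem is qualitative. The same paper shows that detecting a relative change $\eta$ in a rate needs at least of order $\eta^{-2}$ tips. It also displays visibly different cubic spline models with nearly equal pulled rates, and leaves open when estimation within an identifiable class is feasible. We know of no stability estimate or minimax rate for these classes.

In this paper we replace the identifiability theorem by an inequality that is sharp, for every degree, in both the distance between the models and the number of pieces. The inequality gives convergence rates for estimators, and its extremal examples give matching lower bounds. For cubic splines, the worst-case sample size for error $\eta$ is of order $\eta^{-18}$.

Our starting point is the polynomial identity and degree comparison of Legried and Terhorst (2022b). Applying the comparison at a suitable scale gives the exponent $3d+1$. Most of the work lies in deciding whether real polynomials attain it. They do for even $d$. For odd $d$, a topological obstruction lowers the exponent by exactly one.

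## 2 Background

Time runs backwards from the present, $0$, to a fixed origin $\tau_o$. A model is a triple $\mathcal M=(\lambda,r,\rho)$, where $\lambda$ is the birth rate, $r=\lambda-\mu$ is the birth rate minus the death rate, and $\rho$ is the probability that a living species is sampled. Trees are conditioned on having at least one tip. Functions that agree almost everywhere are identified.

**Definition 1.** Fix an integer $d\ge0$ and a number $B\ge4$. Let $\mathcal I_K$ be the set of models such that $[0,\tau_o]$ splits into at most $K$ intervals on each of which $\lambda$ and $r$ are polynomials of degree at most $d$, and
$$1/B\le\lambda\le B,\qquad 0\le\lambda-r\le B,\qquad 1/B\le\rho\le1 .$$
Let $\mathcal G_K\subset\mathcal I_K$ be the models for which the $K$ intervals of equal length can be used. Let $\mathcal I_K^+$ and $\mathcal G_K^+$ be the subclasses with $r\ge1/B$.

Any two models considered by Legried and Terhorst (2022b) lie in $\mathcal I_K$ for some $d,B,K$. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d,B,\tau_o$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The norm of $L^\alpha[0,\tau_o]$ is $\|\cdot\|_\alpha$.

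For a model $\mathcal M$, set
$$R(t)=\int_0^t r,\qquad F(t)=1+\int_0^t\rho\lambda e^{R},\qquad \lambda_p=\frac{F'}{F},\qquad f=\frac{F'}{F^2}.\tag{1}$$
Here $\lambda_p$ is the *pulled speciation rate*. The timetree is a coalescent point process (Lambert and Stadler, 2013). That is, its node depths, read from left to right, are independent variables with survival function $1/F$, stopped just before the first that exceeds $\tau_o$. Given $N$ tips, the $N-1$ depths are independent with density
$$\bar f=f/m,\qquad m=\int_0^{\tau_o}f=1-1/F(\tau_o).\tag{2}$$

By (1), the tree depends on $\rho$ and $\lambda$ only through their product. This is the ambiguity found for constant rates by Stadler (2009), and it suggests the following distance.

**Definition 2.** $\Delta(\mathcal M_1,\mathcal M_2)=\|r_1-r_2\|_1+\|\rho_1\lambda_1-\rho_2\lambda_2\|_1.$

If $\rho_1=\rho_2$, then $\Delta\asymp\|\lambda_1-\lambda_2\|_1+\|\mu_1-\mu_2\|_1$.

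## 3 Results

Let
$$\kappa=2d+2\lfloor d/2\rfloor+1=\begin{cases}3d+1,&d\text{ even},\\ 3d,&d\text{ odd}.\end{cases}$$

**Theorem 1** (Sharp stability). *Let $1\le\alpha\le\infty$, and write $\Delta=\Delta(\mathcal M_1,\mathcal M_2)$.*

*(a) If $\mathcal M_1,\mathcal M_2\in\mathcal I_K$, then* $\ \|\lambda_p^{(1)}-\lambda_p^{(2)}\|_\alpha\gtrsim K^{-\kappa}\Delta^{\kappa+1/\alpha}.$

*(b) If $\mathcal M_1,\mathcal M_2\in\mathcal G_K$, then* $\ \|\lambda_p^{(1)}-\lambda_p^{(2)}\|_\alpha\gtrsim K^{-\kappa}\Delta^{\kappa}.$

*(c) Both bounds are optimal. For every $\varepsilon\in(0,1]$ and every $K$, with $K\ge2$ in case (a), the class contains a pair with $\rho_1=\rho_2$ and $\Delta\asymp\varepsilon$ for which $\gtrsim$ can be replaced by $\asymp$.*

Taking $\rho_1=\rho_2$ and equal pulled rates in (a) recovers the theorem of Legried and Terhorst. Part (a) allows the two models to have different breakpoints and arbitrarily short pieces.

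We next consider estimation from $n\ge2$ independent timetrees. The minimax risk of a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{\widehat{\mathcal M}}\ \sup_{\mathcal M\in\mathcal C}\ \mathbb E_{\mathcal M}\,\Delta(\widehat{\mathcal M},\mathcal M).$$

**Theorem 2** (Minimax rates). *For $K\ge1$,*
$$\mathcal R_n(\mathcal G_K)\asymp\min\Big\{1,\ \big(K^{2\kappa+1}/n\big)^{1/(2\kappa)}\Big\}.$$
*For $K\ge2$,*
$$\min\big\{1,\ Kn^{-1/(2\kappa+1)}\big\}\ \lesssim\ \mathcal R_n(\mathcal I_K)\ \lesssim\ K\Big(\frac{\log n}{n}\Big)^{1/(2\kappa+1)}.$$
*The lower bounds also hold when $\rho$ is known.*

Splines of degree $d$ on the grid, with any smoothness conditions at the knots, form a class between $\mathcal G_1$ and $\mathcal G_K$. For fixed $K$, their minimax risk therefore has exact order $n^{-1/(2\kappa)}$.

Legried and Terhorst have in mind one tree with a given number $N$ of tips. By (2), that experiment reveals $f$ only up to a constant factor, so different pulled rates need not give different likelihoods. The next theorem shows exactly what is lost.

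**Theorem 3** (Identifiability given the number of tips). *Let $N\ge2$. Two models in $\mathcal I_K$ give the same law for the tree conditioned on $N$ tips if and only if either $\Delta=0$, or there is a positive constant $\gamma\ne1$ such that, on all of $[0,\tau_o]$,*
$$r_1=-r_2=(1-\gamma)\rho_1\lambda_1,\qquad \rho_2\lambda_2=\gamma\rho_1\lambda_1.\tag{3}$$

Under complete sampling, (3) says that $\mu_1/\lambda_1$ is constant and that the second model exchanges births with deaths. For constant rates this is the symmetry studied by Stadler and Steel (2019). Theorem 3 says that its time changes are the only exceptions. They cannot occur between two growing clades, and there our exponents persist.

**Theorem 4** (A single tree). *On the classes $\mathcal I_K^+$ and $\mathcal G_K^+$, with constants that may also depend on $K$, Theorem 1 holds with $\bar f$ in place of $\lambda_p$, and Theorem 2 holds when the data are one tree conditioned on $N=n+1$ tips.*

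## 4 Discussion

For fixed $K$, the first few rates are as follows.

| Degree $d$ | $\kappa$ | Fixed grid | Unknown breakpoints (up to a logarithm) |
|---|---|---|---|
| 0 | 1 | $n^{-1/2}$ | $n^{-1/3}$ |
| 1 | 3 | $n^{-1/6}$ | $n^{-1/7}$ |
| 2 | 7 | $n^{-1/14}$ | $n^{-1/15}$ |
| 3 | 9 | $n^{-1/18}$ | $n^{-1/19}$ |

If the grid is refined as data accumulate, uniformly consistent estimation from independent trees is possible exactly when $K=o(n^{1/(2\kappa+1)})$.

The cause of the slow rates is visible for $d=1$. The two models $\lambda=1\pm\theta t$, $r=\frac12\mp\theta$ are at distance of order $\theta$. Their functions $\log F'$ differ by only
$$\log\frac{1+\theta t}{1-\theta t}-2\theta t=O(\theta^3).$$
Higher degrees allow more terms to cancel. The hardest pairs lie near a constant-rate model, which is the usual null hypothesis in applications. A similar cancellation of moments governs minimax rates for finite mixtures (Heinrich and Kahn, 2018). As there, the rates are worst-case statements, and a particular model may be easier to estimate.

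Some questions remain. A logarithmic gap is left for unknown breakpoints. Theorem 4 does not track the dependence on $K$ or cover rates $r$ that change sign. Our constants are not explicit, $\tau_o$ is held fixed, and the trees are assumed to be observed without error.

## 5 Proofs

Sections 5.1 and 5.2 concern polynomials only. Sections 5.3 to 5.5 apply them to prove the theorems.

### 5.1 A polynomial inequality

In this subsection $P,Q,q$ are real polynomials of degree at most $d$, and
$$W=P'Q-PQ'-qPQ,\qquad \deg W\le3d .$$
For a polynomial $U=\sum U_kz^k$ and $s>0$, put $|U|_s=\sum|U_k|s^k$. The letter $c$ denotes positive constants that do not depend on $P,Q,q$.

If $P,Q,q$ are all nonzero, then $W\ne0$, because $\deg(P'Q-PQ')<\deg(qPQ)$. This is the key observation of Legried and Terhorst (2022b, Proposition 1). By compactness and homogeneity in $P$ and $Q$, for each fixed $A\ge1$,
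$$|W|_1\ge c\,|P|_1|Q|_1\qquad\text{whenever }1\le|q|_1\le A.\tag{4}$$
We will also use the following scaling rule: replacing $(P,Q,q)$ by $(P(sz),Q(sz),sq(sz))$ replaces $W$ by $sW(sz)$.

The first lemma is the obstruction for odd degrees. Its proof uses a standard fact: a meromorphic function on $\mathbb C$ whose critical and asymptotic values lie in a finite subset of the sphere is a covering map over the complement of that subset (Nevanlinna, 1970, Chapter XI). Masoero and Roffelsen (2018) use coverings of this kind, in a setting corresponding to linear $q$, to count real roots of generalized Hermite polynomials.

**Lemma 1.** *If $d$ is odd and $P(0)=Q(0)=1$, then $W$ is not a nonzero constant multiple of $z^{3d}$.*

*Proof.* Suppose $W=az^{3d}$ with $a\neq0$. Then $P,Q,q$ all have degree exactly $d$. Since $W$ vanishes only at $0$, the polynomials $P$ and $Q$ have no multiple or common zeros. Let $g=\int_0^zq$, which has even degree. Replacing $(P,Q,q)$ by $(Q,P,-q)$ if needed, we may assume $g\to+\infty$ at both ends of the real line. Put
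$$G=\frac PQe^{-g},\qquad\text{so that}\qquad G'=\frac{az^{3d}e^{-g}}{Q^2},\qquad G(0)=1 .$$
The only critical value of $G$ is $1$. Its asymptotic values lie in $\{0,\infty\}$. Indeed, $P/Q$ has a finite nonzero limit at infinity, so any other asymptotic value would force $g$ to converge along a path to infinity.

As $d$ is odd, $P$ has a real zero $x$. By the scaling rule with $s=-1$, we may assume $x>0$. Away from poles, $G'$ has constant sign on $(0,\infty)$.

- If the sign is negative, then $G<0$ just to the right of $x$. Since $G(+\infty)=0$, there is a first pole $y>x$.
- If the sign is positive, then $G<0$ just to the left of $x$. Since $G(0)=1$, there is a last pole $y\in(0,x)$.

In either case, $G$ maps the closed interval $J$ between $x$ and $y$ bijectively onto $[-\infty,0]$.

The function $Y=(G+1)/(G-1)$ thus maps $J$ bijectively onto $[-1,1]$, with nonvanishing derivative. It has a holomorphic inverse $\chi$ on the interior $U$ of a thin ellipse around $[-1,1]$. Moreover $Y$ is a covering over $\mathbb C\setminus\{\pm1\}$, and hence over $\mathbb C\setminus[-1,1]$. The fundamental group of the latter set is generated by a loop in $U\setminus[-1,1]$, and $\chi$ lifts that loop to a closed loop. By the lifting criterion, $\chi$ extends to an entire function with $Y\circ\chi=\mathrm{id}$. An injective entire function is affine, so $Y$ is affine. This contradicts $Y(0)=\infty$. ∎

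We need a uniform version of Lemma 1, valid even as $W$ tends to zero. Let $W^\circ$ be $W$ with its $z^{3d}$ term deleted.

**Lemma 2.** *If $d$ is odd, $P(0)=Q(0)=1$, and $\max\{|P-1|_1,|Q-1|_1,|q|_1\}=1$, then $|W^\circ|_1\ge c|W|_1$.*

*Proof.* Otherwise there is a convergent sequence of such triples, $(P_k,Q_k,q_k)\to(P,Q,q)$, with $W_k\ne0$ and $W_k/|W_k|_1\to\pm z^{3d}$. The limit $W$ of $W_k$ is a constant multiple of $z^{3d}$, so $W=0$ by Lemma 1. Hence $q=0$ and $(P/Q)'=0$. Thus $P=Q$, and $P$ is nonconstant because $|P-1|_1=1$.

Let $\Gamma$ be a small circle around a zero of $P$. Since
$$\frac{W_k}{P_kQ_k}=\frac{P_k'}{P_k}-\frac{Q_k'}{Q_k}-q_k,$$
its integral over $\Gamma$ lies in $2\pi i\mathbb Z$. The integral tends to zero, so it vanishes for large $k$. Dividing by $|W_k|_1$ and passing to the limit shows that all residues of $z^{3d}/P^2$ vanish.

So $z^{3d}/P^2$ has a rational primitive $H$ with $H(0)=0$. It vanishes to order $3d+1$ at $0$, and has a pole of order $2j-1$ at each zero of $P$ of multiplicity $j$. Therefore $HP^2/z^{3d+1}$ is a nonzero polynomial that vanishes at the zeros of $P$. But $H=O(|z|^{3d+1-2\deg P})$ at infinity, so this polynomial is constant, a contradiction. ∎

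**Proposition 1.** *If $P(0)=Q(0)=1$ and $|q|_1\le A$, then $|W|_1\ge c|q|_1^\kappa$, where $c>0$ depends only on $d$ and $A$.*

*Proof.* By (4), we may assume $0<|q|_1<1$. Choose $s>1$ with $s|q|_s=1$. Then $1/s\ge|q|_1$, so it suffices to prove $|W|_1\ge cs^{-\kappa}$. By (4) and scaling,
$$|W|_s\ge c\,|P|_s|Q|_s/s\ge c/s.\tag{5}$$
Since $|W|_1\ge s^{-3d}|W|_s$, this settles the case of even $d$.

Let $d$ be odd. Choose $\sigma\in(0,s]$ with
$$\max\{|P-1|_\sigma,\ |Q-1|_\sigma,\ \sigma|q|_\sigma\}=1.$$
We claim that $|P|_s|Q|_s\ge s/\sigma$. This is clear if $\sigma=s$. Otherwise $\sigma|q|_\sigma<1$, so, say, $|P-1|_\sigma=1$. As $P-1$ has no constant term, $|P-1|_s\ge s/\sigma$, which proves the claim. Thus (5) improves to $|W|_s\ge c/\sigma$.

If $\sigma\le1$, then $|W|_1\ge s^{-3d}|W|_s\ge cs^{-3d}$. If $\sigma>1$, then Lemma 2 and scaling give $|W^\circ|_\sigma\ge c|W|_\sigma$, so
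$$|W|_1\ge\sigma^{1-3d}|W^\circ|_\sigma\ge c\,\sigma^{1-3d}|W|_\sigma\ge c\,\sigma^{1-3d}(\sigma/s)^{3d}|W|_s\ge cs^{-3d}.\qquad∎$$

### 5.2 Extremal polynomials

To show that $\kappa$ cannot be lowered, we need real polynomials whose reciprocal roots have many vanishing power sums. We find them by varying the exponent continuously. Let $\Omega=\mathbb C\setminus(-\infty,0]$, with powers taken on the principal branch.

**Lemma 3.** *For each $d\ge1$ and each real $\nu\ge1$, there is a set of $d$ distinct points $x_1,\dots,x_d\in\Omega$, closed under conjugation, such that*
$$\sum_{j=1}^d x_j^{\nu}\,\Phi(x_j)=0\qquad\text{for every polynomial }\Phi\text{ of degree at most }d-2.\tag{6}$$

*Proof.* For $d=1$ take $x_1=1$. Let $d\ge2$. For $\nu=1$, the points $x_j=e^{i\pi(2j-1-d)/d}$ work. It suffices to show that the set of admissible $\nu$ is open in $[1,\infty)$ and closed under increasing limits.

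*Openness.* The map $x\mapsto(\sum_jx_j^{\nu+k})_{k=0}^{d-1}$ has Jacobian $((\nu+k)x_j^{\nu+k-1})_{k,j}$. This is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By the implicit function theorem, we can vary $\nu$ while keeping the value of the map fixed. That value is real, so local uniqueness preserves closure under conjugation.

*Increasing limits.* Take solutions along a sequence $\nu\uparrow\nu_*$ with $\nu<\nu_*$. Multiplying by positive numbers, assume $\max_j|x_j|=1$. Pass to a subsequence along which every $x_j$ and every weight $x_j^\nu$ converges, and the conjugate pairing of indices is fixed. If the limit points are distinct and lie in $\Omega$, we are done. Suppose not.

A negative limit point is the limit of a conjugate pair. So in every remaining case there are at most $d-1$ distinct nonzero limit points. Points tending to $0$ have weights tending to $0$. Lagrange interpolation in (6) now shows that the limiting weights at each nonzero limit point sum to zero. This is impossible at a point of $\Omega$. At a negative point, the sum is a positive multiple of $\cos\pi\nu_*$. Hence all limit points lie in $[-1,0]$, one of them is $-1$, and $\cos\pi\nu_*=0$.

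Passing to a further subsequence, let $x_1=-a+ib$, with $b>0$, have the least real part, and let $x_2=\bar x_1$. Then $a\to1$ and $b\to0$. Put $\xi_j=(x_j+a)/b$, so that $\xi_1=i$, $\xi_2=-i$, and $\operatorname{Re}\xi_j\ge0$ for all $j$. By (6),
$$\sum_jx_j^\nu\,\Phi(\xi_j)=0\qquad(\deg\Phi\le d-2).\tag{7}$$
We may assume that each $\xi_j$ converges or tends to infinity. Let $S$ be the set of indices for which it converges. The points $x_j$ with $j\in S$ tend to $-1$ and form conjugate pairs.

If $|S|>2$, we may use $\Phi(\xi)=\xi\prod_{j\notin S}(1-\xi/\xi_j)$ in (7). In the limit this gives
$$-2\sin(\pi\nu_*)\sum_{j\in S,\ \operatorname{Im}x_j>0}\lim\operatorname{Im}\xi_j=0 .$$
This is false, because the terms are nonnegative and the term $j=1$ equals $1$.

So $S=\{1,2\}$. Now (7), with the real polynomial $\Phi(\xi)=\prod_{j\ge3}(1-\xi/\xi_j)$, gives
$$\operatorname{Re}\Big[x_1^\nu\prod_{j\ge3}(1-i/\xi_j)\Big]=0.$$
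Each factor $1-i/\xi_j$ tends to $1$ and has imaginary part $-\operatorname{Re}(1/\xi_j)\le0$. Also $\nu\arg x_1$ tends to $\pi\nu_*$ strictly from below. The bracketed number therefore has an argument tending strictly from below to $\pi\nu_*$, an odd multiple of $\pi/2$. Its real part is eventually nonzero, a contradiction. ∎

**Proposition 2.** *There are a real polynomial $P$ of degree at most $d$ with $P(0)=1$, and an odd real polynomial $g$ of degree at most $d+1$ with $g'(0)>0$, such that $u=\log P-g$ satisfies*
$$u(z)-u(-z)=O(z^\kappa)\qquad(z\to0).$$

*Proof.* For $d=0$, take $P=1$ and $g=z$. Otherwise let $l=\lfloor d/2\rfloor$ and apply Lemma 3 with $\nu=l+3/2$. The numbers $a_j=\sqrt{x_j}$ have positive real parts. Their power sums $p_k=\sum_ja_j^k$ are real, with $p_1>0$ and
$$p_{2l+3}=p_{2l+5}=\dots=p_{2l+2d-1}=0.$$
Set
$$P(z)=\prod_j(1+a_jz),\qquad g(z)=\sum_{k\text{ odd},\ k\le2l+1}\frac{p_kz^k}{k}.$$
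Then $u(z)-u(-z)$ is twice the sum of $p_kz^k/k$ over odd $k\ge2l+2d+1=\kappa$. ∎

With $l=0$, the same construction gives the classical diagonal Padé approximant $P(z)/P(-z)$ to an exponential.

### 5.3 Stability

Write $\varphi=\log F'=\log(\rho\lambda)+R$. For two models, write $\psi=\varphi_1-\varphi_2$.

**Lemma 4.** *For models in $\mathcal I_K$, uniformly in $1\le\alpha\le\infty$,*
$$\|\psi\|_\alpha\asymp\|\lambda_p^{(1)}-\lambda_p^{(2)}\|_\alpha\asymp\|f_1-f_2\|_\alpha,\qquad \Delta\lesssim\|r_1-r_2\|_1+\|\psi\|_1 .$$

*Proof.* The functions $e^\varphi,\lambda_p,f,F$ are bounded above and below by positive constants. By (1),
$$\lambda_p=\frac{e^\varphi}{1+\int_0^te^\varphi},\qquad f=\lambda_pe^{-\int_0^t\lambda_p},\qquad e^\varphi=\frac{f}{(1-\int_0^tf)^2}.$$
Since $|\int_0^tw|\lesssim\|w\|_\alpha$, each of the maps $\varphi\mapsto\lambda_p\mapsto f\mapsto\varphi$ is Lipschitz in $L^\alpha$ on the class. The last bound follows from $\rho\lambda=e^{\varphi-R}$ and $\|R_1-R_2\|_\infty\le\|r_1-r_2\|_1$. ∎

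Let $I=[t_0,t_0+h)$ be an interval on which both models are polynomial. Define polynomials in $x\in[0,1]$ by
$$P(x)=\frac{\lambda_1(t_0+hx)}{\lambda_1(t_0)},\qquad Q(x)=\frac{\lambda_2(t_0+hx)}{\lambda_2(t_0)},\qquad q(x)=h\,(r_2-r_1)(t_0+hx).$$
Then $|q|_1\lesssim1$. Both $P$ and $Q$ lie in the compact set $\mathcal Q$ of polynomials of degree at most $d$ that equal $1$ at $0$ and take values in $[B^{-2},B^2]$ on $[0,1]$. Differentiating $\psi$ shows that, with $b=\psi(t_0)$,
$$\psi(t_0+hx)=T_{P,Q}(b,W)(x):=b+\int_0^x\frac{W}{PQ}.\tag{8}$$
Regard $T_{P,Q}$ as a linear map on all pairs $(b,W)$ with $b\in\mathbb R$ and $\deg W\le3d$. It is injective and depends continuously on $(P,Q)\in\mathcal Q^2$. By compactness,
$$\int_0^1|T_{P,Q}(b,W)|\ \asymp\ \sup_{[0,1]}|T_{P,Q}(b,W)|\ \asymp\ |b|+|W|_1.\tag{9}$$

*Proof of Theorem 1(a) and (b).* Let $a_I=\int_I|r_1-r_2|=\int_0^1|q|\le|q|_1$. By (8), (9) and Proposition 1,
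$$\frac1h\int_I|\psi|\ge c\,a_I^\kappa,\tag{10}$$
with $c$ depending only on $d,B,\tau_o$. Put $a=\|r_1-r_2\|_1$.

For (a), the common refinement of the two partitions has at most $2K$ intervals. Let $\alpha<\infty$. Jensen's inequality and $a_I\le2Bh$ give
$$\int_I|\psi|^\alpha\ge c^\alpha h\,a_I^{\kappa\alpha}\ge\frac{c^\alpha}{2B}\,a_I^{\kappa\alpha+1}.$$
By convexity, $\sum_Ia_I^{\kappa\alpha+1}\ge(2K)^{-\kappa\alpha}a^{\kappa\alpha+1}$. Hence $\|\psi\|_\alpha\gtrsim K^{-\kappa}a^{\kappa+1/\alpha}$ uniformly in $\alpha$, and so also for $\alpha=\infty$.

For (b), there are $K$ intervals, each of length $\tau_o/K$. Summing (10) gives
$$\|\psi\|_\alpha\gtrsim\|\psi\|_1\gtrsim K^{-1}\sum_Ia_I^\kappa\ge K^{-\kappa}a^\kappa.$$

If $a\ge\|\psi\|_1$, then $\Delta\lesssim a$, and both claims follow from Lemma 4. Otherwise $\Delta\lesssim\|\psi\|_\alpha$, which implies both claims because $\Delta\lesssim1$ and $\kappa\ge1$. ∎

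*Proof of Theorem 1(c).* We build a family of models that will also serve for Theorem 2. Take $P,g,u$ from Proposition 2 and any $\rho\in[1/B,1]$. Choose an integer $L\ge1$, a length $h$ with $Lh\le\tau_o$, a number $0<\theta\le\theta_0$, and signs $\omega\in\{\pm1\}^L$.

On $I_k=[(k-1)h,kh)$, with $z=\theta(t-(k-1)h)$, define the model $\mathcal M_\omega$ by
$$r_\omega=\tfrac12-\omega_k\theta g'(z),\qquad \lambda_\omega=P(\omega_kz)\exp\Big(g(\theta h)\sum_{j<k}\omega_j\Big).$$
On $[Lh,\tau_o]$, put $r_\omega=\frac12$ and $\lambda_\omega=\exp\big(g(\theta h)\sum_{j\le L}\omega_j\big)$.

Both $|r_\omega-\frac12|$ and $|\lambda_\omega-1|$ are $\lesssim\theta$. Fix the constant $\theta_0$ so small that both are at most $1/8$, and so that $g'(z)\ge g'(0)/2$ and $P(z)\ge1/2$ for $|z|\le\theta_0\tau_o$. Then all bounds in Definition 1 hold, including $r\ge1/B$.

Since $g$ is odd, $\varphi_\omega=\log\rho+t/2+u(\omega_kz)$ on $I_k$, and $\varphi_\omega=\log\rho+t/2$ on $[Lh,\tau_o]$. Thus, if $\omega_k\ne\omega'_k$,
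$$\int_{I_k}|r_\omega-r_{\omega'}|\asymp\theta h,\qquad \sup_{I_k}|\varphi_\omega-\varphi_{\omega'}|\lesssim(\theta h)^\kappa.\tag{11}$$
Outside these intervals, both differences vanish. For $\omega'=-\omega$, Lemma 4 gives
$$\Delta\asymp L\theta h,\qquad\|\lambda_p^{(1)}-\lambda_p^{(2)}\|_\alpha\lesssim(\theta h)^\kappa(Lh)^{1/\alpha}.$$
For (a), take $L=K-1$, $h=\varepsilon\tau_o/L$ and $\theta=\theta_0$. For (b), take $L=K$, $h=\tau_o/K$ and $\theta=\varepsilon\theta_0$. ∎

### 5.4 Minimax rates

Let $d_H$ be the Hellinger distance, normalized so that $d_H^2$ is one minus the affinity. We use the following theorem of Le Cam (1973) and Birgé (1983, 2006).

> Let $\mathcal P$ be a family of probability laws, and let $\epsilon\ge0$ and $D\ge1$. Suppose that for each $\delta>\epsilon$, every ball of radius $2\delta$ in $(\mathcal P,d_H)$ can be covered by at most $e^D$ balls of radius $\delta$. Then some $\mathcal P$-valued estimator based on $n$ independent observations satisfies $\mathbb E\,d_H^2\le C(\epsilon^2+D/n)$ throughout $\mathcal P$, with $C$ an absolute constant.

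Let $\pi$ be the law with density $f$ on $[0,\tau_o]$ and an atom of mass $1/F(\tau_o)$ at $\infty$. Each tree yields one draw from $\pi$: record $\infty$ if it has one tip, and otherwise record a uniformly chosen node depth. The density and the atom are bounded above and below, so Lemma 4 gives
$$d_H(\pi_1,\pi_2)\asymp\|\psi\|_2.\tag{12}$$

Conversely, put $v=\int_0^{\tau_o}\sqrt{f_1f_2}$ and $w=(F_1(\tau_o)F_2(\tau_o))^{-1/2}$, so that $d_H^2(\pi_1,\pi_2)=1-v-w$. The two stopped sequences of node depths have affinity $\sum_{k\ge0}v^kw=w/(1-v)$. The squared Hellinger distance between the laws of one tree is therefore at most
$$\frac{1-v-w}{1-v}\le\frac{d_H^2(\pi_1,\pi_2)}{w}\lesssim\|\psi\|_2^2.\tag{13}$$

*Proof of Theorem 2.* **Lower bounds.** We apply Assouad's argument (see Tsybakov, 2009) to the models $\mathcal M_\omega$. If $\omega$ and $\omega'$ differ in one coordinate, then (11), (13) and subadditivity bound the squared Hellinger distance between the laws of $n$ trees by $Cnh(\theta h)^{2\kappa}$.

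Suppose this is at most $1/8$. The total variation distance is then at most $1/2$, so for uniformly random $\omega$, any guess of $\omega_k$ is wrong with probability at least $1/4$. The restriction of $r_\omega$ to $I_k$ depends only on $\omega_k$. Given an estimator, guess the sign whose restriction is nearer to it in $L^1(I_k)$. By (11), each wrong guess contributes $\gtrsim\theta h$ to the loss. The risk is therefore $\gtrsim L\theta h$.

For a small constant $c$, the following choices meet the Hellinger condition and give the stated bounds:

- for $\mathcal G_K$, take $L=K$, $h=\tau_o/K$ and $\theta=c\min\{1,(K^{2\kappa+1}/n)^{1/(2\kappa)}\}$;
- for $\mathcal I_K$, take $L=K-1$, $h=\tau_o\min\{1/L,\,n^{-1/(2\kappa+1)}\}$ and $\theta=c$.

**Upper bound for $\mathcal G_K$.** Fix $\mathcal M_1$, put $h=\tau_o/K$, and consider the models $\mathcal M_2$ with $d_H(\pi_1,\pi_2)\le2\delta$. On the $k$th interval, (8) represents $\psi$ as $T_{P_k,Q_k}(b_k,W_k)$, where $P_k$ depends only on $\mathcal M_1$. By (9) and (12), the coefficient vector $(b_k,W_k)_{k\le K}$ lies in a Euclidean ball of dimension $K(3d+2)$ and radius $\lesssim\delta/\sqrt h$.

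For $\eta\in(0,1)$, partition this ball into at most $(C/\eta)^{K(3d+2)}$ sets of diameter at most $\eta\delta/\sqrt h$. Partition $\mathcal Q$ into at most $(C/\eta)^d$ sets of diameter at most $\eta$. Label $\mathcal M_2$ by the sets containing its coefficient vector and each of its $Q_k$.

Changing $Q$ by at most $\eta$ changes $T_{P,Q}(b,W)$ by $\lesssim\eta|W|_1$. Together with (9), this shows that two models with the same label have functions $\varphi$ at $L^2$ distance $\lesssim\eta\delta$. For a small constant $\eta$, their Hellinger distance is at most $\delta$.

The Le Cam–Birgé theorem thus applies with $\epsilon=0$ and $D\lesssim K$. It gives an estimated model in $\mathcal G_K$ with $\mathbb E\|\psi\|_2^2\lesssim K/n$, where $\psi$ compares the estimate with the truth. By Theorem 1(b) and Lemma 4, $\mathbb E\Delta^{2\kappa}\lesssim K^{2\kappa+1}/n$. Jensen's inequality and $\Delta\lesssim1$ give the bound.

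**Upper bound for $\mathcal I_K$.** The claim is trivial if $K>n$, so let $K\le n$. Shrink each piece of a model to its largest subinterval with endpoints in $\tau_on^{-2}\mathbb Z$, discarding the piece if there is none. This removes a set of measure $\lesssim1/n$. Label the model by these subintervals, by $\rho$, and by the coefficients of $\lambda$ and $r$ on each subinterval rescaled to $[0,1]$. Round $\rho$ and the coefficients to multiples of $1/n$.

The coefficients are bounded, so there are at most $n^{CK}$ labels. Two models with the same label satisfy $\|\psi\|_2\lesssim n^{-1/2}$. The Le Cam–Birgé theorem applies with $\epsilon\lesssim n^{-1/2}$ and $D\lesssim K\log n$. Theorem 1(a) with $\alpha=2$ then gives
$$\mathbb E\Delta^{2\kappa+1}\lesssim K^{2\kappa}\,\mathbb E\|\psi\|_2^2\lesssim K^{2\kappa+1}\frac{\log n}{n},$$
and Jensen's inequality completes the proof. ∎

### 5.5 Conditioning on the number of tips

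For two models, put $\gamma=m_2/m_1\asymp1$ and $V=\gamma+(1-\gamma)F_1$. By (1) and (2),
$$\frac{V}{F_1}=1-m_2\int_0^t\bar f_1,\qquad\frac1{F_2}=1-m_2\int_0^t\bar f_2,$$
and both functions take values in $[1/F_2(\tau_o),1]$. Since $\bar f_1/\bar f_2=\gamma e^\psi F_2^2/F_1^2$, we obtain
$$\psi+\log\gamma-2\log V=\log\frac{\bar f_1}{\bar f_2}-2\log\frac{1-m_2\int_0^t\bar f_1}{1-m_2\int_0^t\bar f_2}.$$
In particular,
$$\|\psi+\log\gamma-2\log V\|_1\lesssim\|\bar f_1-\bar f_2\|_1.\tag{14}$$

**Lemma 5.** *Let $\gamma>0$, $\gamma\ne1$. On an interval, let $\ell_1,\ell_2$ be positive polynomials, let $R_1,R_2$ be polynomials, and let $V>0$ satisfy*
$$V'=(1-\gamma)\ell_1e^{R_1},\qquad V^2=\gamma\,\frac{\ell_1}{\ell_2}\,e^{R_1-R_2}.\tag{15}$$
*Then $R_1+R_2$ and $Ve^{-R_1}$ are constant.*

*Proof.* By the second equation, $V'/V$ is rational, and by the first it is nonzero. Hence $A=Ve^{-R_1}=(1-\gamma)\ell_1V/V'$ is rational. The equations become
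$$A'+R_1'A=(1-\gamma)\ell_1,\qquad A^2\ell_2\,e^{R_1+R_2}=\gamma\ell_1.$$
By the second, $e^{R_1+R_2}$ is rational, so $R_1+R_2$ is constant. By the first, $A$ has no pole in $\mathbb C$. A zero of $A$ of order $k\ge1$ would be a zero of $\ell_1$ of order exactly $k-1$ by the first equation, and of order at least $2k$ by the second. So $A$ is a polynomial without zeros, and is constant. ∎

*Proof of Theorem 3.* The conditional laws agree if and only if $\bar f_1=\bar f_2$. Suppose they do. If $\gamma=1$, then $f_1=f_2$, and $\Delta=0$ by Lemma 4 and Theorem 1.

If $\gamma\ne1$, then (14) shows that (15) holds with $\ell_i=\rho_i\lambda_i$. By Lemma 5, the continuous functions $R_1+R_2$ and $Ve^{-R_1}$ are piecewise constant. They therefore equal their values at time $0$, which are $0$ and $1$. Substituting $R_2=-R_1$ and $V=e^{R_1}$ in (15) gives (3).

Conversely, $\Delta=0$ gives $F_1=F_2$. If (3) holds, define $V=\gamma+(1-\gamma)F_1$ with the constant $\gamma$ from (3). Then $V=e^{R_1}$, and $(F_1/V)'=\gamma F_1'/V^2=F_2'$. Hence $1/F_2=V/F_1=1-\gamma+\gamma/F_1$. So $f_2=\gamma f_1$, and $\bar f_1=\bar f_2$. ∎

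*Proof of Theorem 4.* Constants may now depend on $K$. We claim that on $\mathcal I_K^+$,
$$|1-\gamma|\lesssim\|\bar f_1-\bar f_2\|_1.\tag{16}$$
If not, then by (14) there is a sequence of pairs with $\gamma\ne1$ and
$$\frac{\|\psi+\log\gamma-2\log V\|_1}{|1-\gamma|}\to0.\tag{17}$$
Each pair is polynomial on a common interval of length at least $\tau_o/(2K)$. Pass to a subsequence along which all pairs are polynomial on one fixed interval $J$, the numbers $\gamma$ converge, and $\rho_i\lambda_i$, $R_i$ and $F_1$ converge uniformly on $J$. The limits of the $R_i$ are polynomials with derivative at least $1/B$ on $J$.

If $\lim\gamma\ne1$, then the limits satisfy (15) on $J$. By Lemma 5, the limit of $R_1+R_2$ is constant, which is impossible.

If $\gamma\to1$, write $V=1+(1-\gamma)(F_1-1)$, and let $F_*$ be the limit of $F_1$. By (17), $\psi/(1-\gamma)\to2F_*-1$ in $L^1(J)$. Apply (8) and (9) on $J$. The pairs $(b,W)/(1-\gamma)$ are bounded, so along a further subsequence they converge, as do $P$ and $Q$. By (8), $F_*'$ is then rational. But $F_*'$ is a positive polynomial times the exponential of a nonconstant polynomial. This contradiction proves (16).

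Since $f_1-f_2=m_1(\bar f_1-\gamma\bar f_2)$, the bound (16) gives $\|f_1-f_2\|_\alpha\lesssim\|\bar f_1-\bar f_2\|_\alpha$. The reverse bound follows from (2). By Lemma 4,
$$\|\bar f_1-\bar f_2\|_\alpha\asymp\|\psi\|_\alpha\asymp\|\lambda_p^{(1)}-\lambda_p^{(2)}\|_\alpha .$$
The models $\mathcal M_\omega$ satisfy $r\ge1/B$, so all three parts of Theorem 1 carry over.

Finally, a tree with $n+1$ tips is a function of $n$ independent draws from $\bar f$, and its node depths in random order form such a sample. The last display gives $d_H(\bar f_1,\bar f_2)\asymp\|\psi\|_2$. This replaces both (12) and (13), which were the only properties of the sampling scheme used in the proof of Theorem 2. ∎

## References

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65:181–237, 1983.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.

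T. Dieselhorst and T. Stadler. Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926, 2026.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46:2844–2870, 2018.

D. G. Kendall. On the generalized "birth-and-death" process. *Annals of Mathematical Statistics*, 19:1–15, 1948.

A. Lambert and T. Stadler. Birth–death models and coalescent point processes: the shape and probability of reconstructed phylogenies. *Theoretical Population Biology*, 90:113–128, 2013.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

B. Legried and J. Terhorst. A class of identifiable phylogenetic birth–death models. *Proceedings of the National Academy of Sciences*, 119:e2119513119, 2022a.

B. Legried and J. Terhorst. Identifiability and inference of phylogenetic birth-death models. bioRxiv, doi:10.1101/2022.08.26.505438, 2022b.

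S. Louca and M. W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. *Nature*, 580:502–505, 2020.

D. Masoero and P. Roffelsen. Poles of Painlevé IV rationals and their distribution. *SIGMA*, 14:002, 2018.

H. Morlon, S. Robin, and F. Hartig. Studying speciation and extinction dynamics from phylogenies: addressing identifiability issues. *Trends in Ecology & Evolution*, 37:497–506, 2022.

S. Nee, R. M. May, and P. H. Harvey. The reconstructed evolutionary process. *Philosophical Transactions of the Royal Society B*, 344:305–311, 1994.

R. Nevanlinna. *Analytic Functions*. Springer, 1970.

T. Stadler. On incomplete sampling under birth-death models and connections to the sampling-based coalescent. *Journal of Theoretical Biology*, 261:58–66, 2009.

T. Stadler and M. Steel. Swapping birth and death: symmetries and transformations in phylodynamic models. *Systematic Biology*, 68:852–858, 2019.

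K. Truman, T. G. Vaughan, A. Gavryushkin, and A. Gavryushkina. The fossilized birth–death model is identifiable. *Systematic Biology*, 74:112–123, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
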